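\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\pr}{\mathbf{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\zn}{zn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mul}{\mathrm{mul}}

\begin{document}

\title[Covering under pairwise independence]{The covering lemma and its converse\\ under pairwise independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The covering lemma finds a codeword that is jointly typical with a source
sequence at any rate above the mutual information. Its second moment proof
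requires any two codewords to be independent given the source. For finite
alphabets and strong typicality, we determine the rate that is needed when
the source and the codewords are only pairwise independent. It is a
single-letter quantity $\Gamma$, defined by complex interpolation between the
$L^1$ norm and the trace norm. It is at least twice the mutual information
and at most the mutual information plus Wyner's common information. Above
$\Gamma$ every pairwise independent ensemble covers. Below $\Gamma$, if the
typicality parameter is small enough, some ensemble fails with probability
tending to one. The same $\Gamma$ is the smallest constant such that every
larger sum rate guarantees mutual covering. For a fair binary source and
Hamming distortion $0<D<1/2$, the threshold is exactly twice the rate of
Delsarte's linear programming bound at relative distance $D$.
\end{abstract}

\maketitle

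\section{Introduction}

A covering lemma says that a long enough list of random codewords contains
one that appears to be correlated with a given source sequence. The cost of
this correlation is a rate equal to the mutual information. The codewords
need not be fully independent, which is why the lemma applies to random
linear codes and to other ensembles built from little randomness. It is
natural to ask how the cost depends on the independence that is available.

The treatment by Noorzad, Effros, and Langberg \cite{NEL} brings this question
out, because its two halves rest on different hypotheses. Their converse uses
only the distribution of one tuple of codewords together with the source.
Their direct part also uses their Assumption~I, which prescribes the joint
distribution of two tuples \emph{conditioned on the source}. For one codebook,
it says that any two codewords and the source are three independent random
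variables. Without the conditioning, it says that the source and the
codewords form a pairwise independent family. We ask what becomes of the
lemma in that case.

The versions of the lemma that we know of all assume more. The textbook
proofs for one codebook take it to be independent of the source, with i.i.d.\
codewords \cite{CoverThomas} or pairwise independent codewords
\cite{ElGamalKim}; see also \cite[Lemma 9]{LimEtAl}. For two codebooks, the
one-shot bound of \cite{LiuCuffVerdu} uses full independence, while the
second moment argument of El Gamal and van der Meulen \cite{ElGamalMeulen}
uses the joint independence of two codewords from each codebook. Liu,
Yassaee, and Verd\'u \cite{LYV} sharpen the bounds under both of these
hypotheses and treat $k$ codebooks as well. The hypothesis on four codewords
already fails for two random cosets of the same random linear code.

Here we show that a covering lemma survives under pairwise independence, but
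at a different rate. For finite alphabets and strongly typical sets, we find
this rate exactly and prove a strong converse (Theorem~\ref{thm:main}). It is
always at least twice the mutual information (Theorem~\ref{thm:bounds}). For a
fair binary source under Hamming distortion it has a closed form
(Theorem~\ref{thm:binary}), which is twice the rate of Delsarte's linear
program as recently computed by Salmon \cite{Salmon}. That rate, known as an
upper bound for error-correcting codes, thus gives the exact answer to a
covering problem. The direct part extends to $k$ codebooks
(Proposition~\ref{prop:multi}).

Several of our tools come from earlier work. The direct part uses the weighted
count of \cite{LYV}. Complex interpolation has been applied to soft covering
with independent codewords by Cheng and Gao \cite{ChengGao}, and to its strong
converse exponent by Li, Qiu, and Zhang \cite{LiQiuZhang}. In the converse we
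use Krivine's rounding \cite{Krivine} and, as in \cite{AGM}, we restore exact
independence by mixing in a correcting distribution. In the binary case, the
elliptic parametrization and the obstacle problem of Section~\ref{sec:binary}
appear in \cite{Salmon}, which builds on \cite{SalmonHalf}. We prove what we
need there directly, and use \cite{Salmon} as an input only to identify our
formula with the Delsarte rate.

\section{Problem Statement} \label{sec:problem}

Logarithms are natural. Let $p(u,v)$ be a distribution on a finite set
$\mathcal{U}\times\mathcal{V}$ with strictly positive marginals. A
\emph{pairwise ensemble} of size $(M,L)$ for $p$ is a family
\begin{equation*}
  U(1),\dots,U(M),V(1),\dots,V(L)
\end{equation*}
in which $U(m)\sim p(u)$, $V(l)\sim p(v)$, and any two members are
independent. It \emph{covers} a set
$\mathcal{F}\subseteq\mathcal{U}\times\mathcal{V}$ if
$(U(m),V(l))\in\mathcal{F}$ for some $m$ and $l$. The case $L=1$, with source
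$V=V(1)$, is that of the covering lemma. General $L$ is that of the mutual
covering lemma. In the asymptotic problem we replace $p$ by the product
distribution $p^n$. We write $T_\delta^{(n)}$ for the set of pairs $(u^n,v^n)$
whose joint type is within $\delta$ of $p$ in every entry.

A \emph{kernel} is a complex function $f$ on $\mathcal{U}\times\mathcal{V}$.
Products and powers of kernels are taken pointwise. Set
\begin{equation*}
  \langle f,h\rangle=\sum_{u,v}p(u)p(v)f(u,v)h(u,v),\qquad
  \|f\|_1=\langle |f|,1\rangle,\qquad \|f\|_\infty=\max|f|.
\end{equation*}
Let $\|f\|_\tr$ and $\|f\|_\op$ be the sum and the largest of the singular
values of the matrix $\big(\sqrt{p(u)p(v)}\,f(u,v)\big)$. Under the pairing,
$\|\cdot\|_1$ is dual to $\|\cdot\|_\infty$ and $\|\cdot\|_\tr$ is dual to
$\|\cdot\|_\op$. All four norms are multiplicative under tensor products, and
$\|f\|_\op\leq\|f\|_\infty$.

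Consider kernel-valued functions that are bounded and continuous on the strip
$0\leq\re z\leq1$ and holomorphic in its interior. We call such a function $G$
a \emph{primal family}, and such a function $X$ a \emph{dual family}, if for
all real $t$,
\begin{align*}
  \|G(it)\|_1&\leq1, & \|G(1+it)\|_\tr&\leq1,\\
  \|X(it)\|_\infty&\leq1, & \|X(1+it)\|_\op&\leq1.
\end{align*}
For $0<\theta<1$, Calder\'on's interpolation norm is
\begin{equation*}
  \|f\|_{[\theta]}=\inf\{a>0:f=aG(\theta)\text{ for some primal family }G\}.
\end{equation*}
Define
\begin{equation} \label{eq:gamma}
  g(u,v)=\frac{p(u,v)}{p(u)p(v)},\qquad
  \Gamma=\Gamma(g)=\lim_{\theta\downarrow0}\frac{2}{\theta}\log\|g\|_{[\theta]}.
\end{equation}
The limit exists and equals the infimum over $\theta$
(Appendix~\ref{app:interp}). The definition involves only one copy of $p$. If
the trace norm were replaced by the Hilbert--Schmidt norm, the interpolation
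norms would be $L^q$ norms and the limit would be $I(U;V)$.

\begin{thm}[Pairwise Covering Lemma] \label{thm:main}
Let $p$ be a distribution on finite alphabets as above.

\emph{Direct part.} Suppose $R_1,R_2\geq0$, $R_1+R_2>\Gamma$, and
$p^n(\mathcal{F}_n)\to1$. Then every sequence of pairwise ensembles for $p^n$
with $M\geq e^{nR_1}$ and $L\geq e^{nR_2}$ covers $\mathcal{F}_n$ with
probability tending to one.

\emph{Converse.} Suppose $0\leq R<\Gamma$. Then there are $\delta,c>0$ such
that, for all large $n$ and every $M\leq e^{nR}$, some pairwise ensemble of
size $(M,1)$ for $p^n$ covers $T_\delta^{(n)}$ with probability at most
$e^{-cn}$.
\end{thm}

Thus $\Gamma$ is the exact threshold for one codebook. Since $L=1$ is allowed,
it is also the best possible constant in a sum-rate condition for two
codebooks. We do not claim a converse at every pair of positive rates with sum
below $\Gamma$. The direct part includes weakly typical sets, whereas the
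general converse is for strongly typical sets.

Wyner's common information $C(U;V)$ is the minimum of $I(U,V;W)$ over
finite-valued $W$ such that $U$ and $V$ are independent given $W$
\cite{Wyner}.

\begin{thm} \label{thm:bounds}
For every such $p$,
\begin{equation*}
  2I(U;V)\leq\Gamma\leq I(U;V)+C(U;V).
\end{equation*}
In particular, $\Gamma=2H(U)$ if $U$ is a function of $V$.
\end{thm}

For the binary case, let $K$ and $E$ be the complete elliptic integrals with
modulus $\kappa\in(0,1)$, let $\kappa'=\sqrt{1-\kappa^2}$ and $K'=K(\kappa')$,
and set
\begin{equation*}
  \rho_-(\kappa)=\frac{2(E-\kappa'^2K)}{\pi\kappa},\qquad
  \rho_+(\kappa)=\frac{2E}{\pi},\qquad
  \beta(\kappa)=\frac12\log\kappa+\frac{\kappa'^2KK'}{\pi}.
\end{equation*}
The ranges of $\rho_-$ and $\rho_+$ are $(0,2/\pi)$ and $(2/\pi,1)$.

\begin{thm} \label{thm:binary}
Let $U$ and $V$ be uniform on $\{-1,1\}$ with $\E[UV]=\rho$, and write
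$\gamma(\rho)$ for $\Gamma$. Then
\begin{equation} \label{eq:binary}
  \gamma(\rho_\pm(\kappa))=\log2\pm\beta(\kappa),\qquad \gamma(2/\pi)=\log2.
\end{equation}
Fix $0<D<1/2$ and $R\geq0$, and consider pairwise ensembles of size
$(\lceil e^{nR}\rceil,1)$ of uniform vectors in $\{-1,1\}^n$. If
$R>\gamma(1-2D)$, then for every sequence of such ensembles the probability
that some codeword is within Hamming distance $nD$ of the source tends to one.
If $R<\gamma(1-2D)$, then for some sequence it tends to zero.
\end{thm}

By \cite[Theorem 1.1]{Salmon}, the exponential rate of Delsarte's program for
binary codes at relative distance $(1-\rho_\pm(\kappa))/2$ is
$(\log2\pm\beta(\kappa))/2$, and at $1/2-1/\pi$ it is $(\log2)/2$. Hence
$\gamma(1-2D)$ is twice the Delsarte rate at distance $D$. For example, at
$D=1/2-1/\pi$ the rate-distortion function is about $0.316$ bits, while the
pairwise threshold is exactly one bit. Since $\gamma$ is continuous,
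Theorem~\ref{thm:binary} also gives the converse for weakly typical sets for
this source.

\section{The Lower Bound} \label{sec:lb}

We first construct pairwise ensembles with a large probability of failing to
cover. Drawing every codeword away from the source makes the codewords
positively correlated. The following lemma lets us cancel this correlation
exactly.

Fix $M$. Call a function $\Psi$ on $\mathcal{U}^2$ \emph{realizable} if there
are random variables $U(1),\dots,U(M)$, each with distribution $p(u)$, such
that every pair has distribution $p(u)p(u')(1+\Psi(u,u'))$. Realizable
functions form a convex set. For ordinary matrices, $\|\cdot\|$ is the
spectral norm.

\begin{lem} \label{lem:realize}
Suppose $\phi:\mathcal{U}\to\mathbb{R}^d$ satisfies $\E\phi(U)=0$,
\begin{equation*}
  \max_u|\phi(u)|^2\leq b:=\frac{1}{32\log(3dM)},\qquad
  \big\|\E[\phi(U)\phi(U)^T]\big\|\leq\frac{1}{64M}.
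\end{equation*}
Then $-\frac12\phi(u)\cdot\phi(u')$ is realizable.
\end{lem}

\begin{proof}
Let $B$ be a real symmetric $M\times M$ matrix with zero diagonal and
$\|B\|\leq1/2$. The $j$th entrywise power of $B$ is a submatrix of
$B^{\otimes j}$, so the matrix $\big(\sin(\pi B_{mm'}/2)\big)$ has norm at most
$\sinh(\pi/4)<1$. Adding the identity to it gives a correlation matrix. The
signs $z_m$ of a centered Gaussian vector with this correlation matrix satisfy
\begin{equation} \label{eq:signs}
  \E z_m=0,\qquad
  \E[z_mz_{m'}]=\frac2\pi\arcsin\sin\frac{\pi B_{mm'}}{2}=B_{mm'}\quad(m\neq m').
\end{equation}
This is Krivine's device.

Now let $\Psi$ be real and symmetric with mean zero in each variable. Draw
$2M$ i.i.d.\ candidates $Y_m^{\pm}\sim p(u)$, and set $B_{mm}=0$ and
\begin{equation*}
  B_{mm'}=\sum_{s,s'=\pm}ss'\,\Psi(Y_m^s,Y_{m'}^{s'})\qquad(m\neq m').
\end{equation*}
Given the candidates, draw signs as in (\ref{eq:signs}) if $\|B\|\leq1/2$, and
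independent fair signs otherwise. Put $U(m)=Y_m^{z_m}$. Each $U(m)$ has
distribution $p(u)$, and the density of $(U(m),U(m'))$ with respect to
$p(u)p(u')$ is
\begin{equation*}
  \frac14\sum_{s,s'}\E\Big[1+ss'B_{mm'}\mathbf{1}\{\|B\|\leq1/2\}\,\Big|\,
  Y_m^s=u,\ Y_{m'}^{s'}=u'\Big].
\end{equation*}
This does not depend on $(m,m')$, and without the indicator it equals
$1+\Psi(u,u')$. So we have realized $\Psi+\Delta$, where $\Delta$ is symmetric
with mean zero in each variable and
\begin{equation*}
  \max|\Delta|\leq4q\max|\Psi|.
\end{equation*}
Here $q$ is the largest conditional probability of $\|B\|>1/2$ given the
values of two candidates. If $\max|\Psi|\leq1/(8M)$, then $q=0$ and $\Psi$
itself is realizable.

Take $\Psi(u,u')=-\phi(u)\cdot\phi(u')$ and $x_m=\phi(Y_m^+)-\phi(Y_m^-)$. Then
$B$ is the diagonal part of the Gram matrix of the $x_m$ minus that Gram
matrix. Both are positive semidefinite, so $\|B\|\leq\|\sum_mx_mx_m^T\|$. Each
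summand has norm at most $4b$. Conditioning affects at most two summands,
which contribute at most $8b\leq1/4$. The others are independent, and the
expectation of their sum has norm at most $1/32$.

We use the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}. If independent
positive semidefinite $d\times d$ matrices have norm at most $a$ and the
expectation of their sum has norm at most $\mu\leq t$, then their sum has norm
at least $t$ with probability at most $d(e\mu/t)^{t/a}$. With $t=1/4$ this
gives
\begin{equation*}
  q\leq d(e/8)^{1/(16b)}\leq de^{-1/(16b)}=d(3dM)^{-2}.
\end{equation*}
Hence $\max|\Delta|\leq1/(8M)$, so $-\Delta$ is realizable. The average of
$\Psi+\Delta$ and $-\Delta$ is $\Psi/2$.
\end{proof}

For a real kernel $h$, let
\begin{equation*}
  \nu(h)=\max\Big\{\max_v\sum_up(u)h(u,v)^2,\ \max_u\sum_vp(v)h(u,v)^2\Big\}.
\end{equation*}

\begin{prop} \label{prop:lb}
Let $0<\eta\leq1/10$. Suppose a kernel $h$ takes values in $[-\eta,1]$, equals
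$1$ on $\mathcal{F}$, and satisfies
\begin{equation*}
  M\|h\|_\op^2\leq\frac{\eta^2}{64},\qquad
  \nu(h)\leq\frac{\eta^2}{64\log(3M|\mathcal{V}|)}.
\end{equation*}
Then some pairwise ensemble of size $(M,1)$ fails to cover $\mathcal{F}$ with
probability at least $1-6\eta$.
\end{prop}

\begin{proof}
Let $\bar h(v)=\sum_up(u)h(u,v)$, so that $|\bar h|\leq\nu(h)^{1/2}\leq\eta$.
Put
\begin{equation*}
  \epsilon=3\eta,\qquad a(u,v)=\frac{h(u,v)-\bar h(v)}{1-\bar h(v)},\qquad
  A(u,u')=\sum_vp(v)a(u,v)a(u',v).
\end{equation*}
The kernel $a$ takes values in $[-\epsilon,1]$, equals $1$ on $\mathcal{F}$,
and has mean zero in $u$. Moreover, $\|a\|_\op\leq\|h\|_\op/(1-\eta)$ and
$A(u,u)\leq4\nu(h)/(1-\eta)^2$. The vectors
\begin{equation*}
  \phi(u)=\frac{\sqrt{2(1+\epsilon)}}{\epsilon}
  \Big(\sqrt{p(v)}\,a(u,v)\Big)_{v\in\mathcal{V}}
\end{equation*}
therefore satisfy $|\phi|^2\leq2\nu(h)/\eta^2$ and
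$\|\E[\phi\phi^T]\|\leq\|h\|_\op^2/\eta^2$. By Lemma~\ref{lem:realize},
$-(1+\epsilon)\epsilon^{-2}A$ is realizable.

Draw $V\sim p(v)$. Independently of $V$, choose one of three rules, with
probabilities proportional to $1$, $\epsilon$, and $\epsilon$:
\begin{enumerate}
  \item given $V$, the codewords are i.i.d.\ with distribution
  $p(u)(1-a(u,V))$;
  \item given $V$, they are i.i.d.\ with distribution
  $p(u)(1+a(u,V)/\epsilon)$;
  \item they are independent of $V$ and realize $-(1+\epsilon)\epsilon^{-2}A$.
\end{enumerate}
Since $-a+\epsilon(a/\epsilon)=0$, each $(U(m),V)$ has distribution
$p(u)p(v)$. In the density of $(U(m),U(m'))$, the terms linear in $a$ cancel
for the same reason. The remaining nonconstant terms are proportional to
\begin{equation*}
  A+\epsilon\cdot\epsilon^{-2}A-\epsilon\cdot(1+\epsilon)\epsilon^{-2}A=0.
\end{equation*}
So this is a pairwise ensemble. Under the first rule it does not cover
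$\mathcal{F}$, and that rule has probability $1/(1+6\eta)$.
\end{proof}

\section{The Upper Bound} \label{sec:ub}

Pairwise independence does not determine the variance of the number of pairs
in $\mathcal{F}$. We bound a first absolute moment instead.

\begin{prop} \label{prop:ub}
For every $\mathcal{F}$ and $0<\theta<1$, a pairwise ensemble of size $(M,L)$
fails to cover $\mathcal{F}$ with probability at most
\begin{equation*}
  p(\mathcal{F}^c)+4(ML)^{-\theta/2}\|g\|_{[\theta]}.
\end{equation*}
\end{prop}

\begin{proof}
Let $f^\circ$ be the kernel obtained by centering $f$ in each variable, and
define the random variable
\begin{equation*}
  \Lambda f=\frac{1}{ML}\sum_{m,l}f^\circ(U(m),V(l)).
\end{equation*}
Since $U(m)$ and $V(l)$ are independent,
$\E|\Lambda f|\leq\|f^\circ\|_1\leq4\|f\|_1$. If $f(u,v)=a(u)b(v)$, then
$\Lambda f$ is the product of two centered averages, one over each codebook.
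The Cauchy--Schwarz inequality and pairwise independence within each codebook
give
\begin{equation*}
  \E|\Lambda f|\leq\Big(\frac{\E|a(U)|^2}{M}\cdot\frac{\E|b(V)|^2}{L}\Big)^{1/2}.
\end{equation*}
By the singular value decomposition, $\E|\Lambda f|\leq(ML)^{-1/2}\|f\|_\tr$
for every $f$. Interpolating between the two bounds (Equation
(\ref{eq:interp}) in Appendix~\ref{app:interp}) gives
\begin{equation*}
  \E|\Lambda f|\leq4(ML)^{-\theta/2}\|f\|_{[\theta]}.
\end{equation*}

Let $Z=(ML)^{-1}\sum_{m,l}g(U(m),V(l))$, and let $Z'$ be the contribution to
$Z$ of the pairs outside $\mathcal{F}$. Then $Z-1=\Lambda g$, because
$g^\circ=g-1$, and $\E Z'=p(\mathcal{F}^c)$. If the ensemble fails to cover,
then $Z=Z'$, so $1\leq|Z-1|+Z'$. Markov's inequality completes the proof.
\end{proof}

The argument also applies to the $k$ codebooks of \cite{NEL}, with their $U_0$
constant and the conditioning on the source removed from Assumption~I. Let
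$p(u_1,\dots,u_k,v)$ be a distribution on finite alphabets with positive
marginals. For $S\subseteq[k]=\{1,\dots,k\}$, regard
\begin{equation*}
  g_S(u_S,v)=\frac{p(u_S,v)}{p(v)\prod_{j\in S}p(u_j)}
\end{equation*}
as a kernel whose first variable has distribution $\prod_{j\in S}p(u_j)$. Let
codebook $j$ have $M_j$ codewords, and put $M_S=\prod_{j\in S}M_j$.

\begin{prop} \label{prop:multi}
Suppose each $(U_1(m_1),\dots,U_k(m_k),V)$ has distribution
$p(v)\prod_jp(u_j)$, and that the distinct codewords indexed by any two tuples
$\mathbf{m}$ and $\mathbf{m}'$ are mutually independent. Then the probability
that no $(U_1(m_1),\dots,U_k(m_k),V)$ lies in $\mathcal{F}$ is at most
\begin{equation*}
  p(\mathcal{F}^c)+\sum_{\emptyset\neq S\subseteq[k]}
  2^{|S|}M_S^{-\theta/2}\|g_S\|_{[\theta]}\qquad(0<\theta<1).
\end{equation*}
\end{prop}

\begin{proof}
Let $\Pi_S$ center each of the variables $u_j$, $j\in S$. Averaging $g_{[k]}$
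over the $u_j$ with $j\notin S$ gives $g_S$, so
$g_{[k]}-1=\sum_{S\neq\emptyset}\Pi_Sg_S$. Let $\Lambda_Sf$ be the average of
$\Pi_Sf$ over the $M_S$ tuples of codewords, each paired with $V$. Then
$\E|\Lambda_Sf|\leq2^{|S|}\|f\|_1$. For a function $a(u_S)$, the values of
$\Pi_Sa$ at two different tuples are orthogonal random variables. Hence
$\E|\Lambda_Sf|\leq M_S^{-1/2}\|f\|_\tr$, and we conclude as before.
\end{proof}

\section{The Asymptotic Result} \label{sec:asymp}

We now prove Theorem~\ref{thm:main}. For the direct part, choose $\theta$ with
$(2/\theta)\log\|g\|_{[\theta]}<R_1+R_2$. Tensor powers of primal families are
primal families, so $\|g^{\otimes n}\|_{[\theta]}\leq\|g\|_{[\theta]}^n$. The
second term in Proposition~\ref{prop:ub} therefore decays exponentially. In
the same way, Proposition~\ref{prop:multi} gives covering for $k$ codebooks
whenever $\sum_{j\in S}R_j>\Gamma(g_S)$ for all nonempty $S$.

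For the converse, call a sequence of kernels $h_n$ an \emph{$r$-barrier} for
sets $\mathcal{F}_n$ if, for some $c>0$ and all large $n$,
\begin{equation*}
  -e^{-cn}\leq h_n\leq1,\qquad h_n=1\text{ on }\mathcal{F}_n,\qquad
  \|h_n\|_\op\leq e^{-rn},\qquad \nu(h_n)\leq e^{-cn}.
\end{equation*}
Suppose an $r$-barrier exists and $M\leq e^{nR}$ with $R<2r$. Then for large
$n$, Proposition~\ref{prop:lb} applies with $\eta=e^{-c'n}$ for any fixed
$0<c'<\min\{c/2,r-R/2\}$. It gives an ensemble whose covering probability is
at most $6e^{-c'n}$. So the converse follows from the next proposition.

\begin{prop} \label{prop:barrier}
If $0<r<\Gamma/2$, then $T_\delta^{(n)}$ has an $r$-barrier for some
$\delta>0$.
\end{prop}

The proof starts from a single-letter statement, proved in
Appendix~\ref{app:boundary}.

\begin{lem} \label{lem:boundary}
If $0<r<\Gamma/2$, there are $T,\sigma>0$ and a kernel-valued function $X$,
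holomorphic near the rectangle $0\leq\re z\leq1$, $|\im z|\leq T$, such that
\begin{enumerate}
  \item $X(0)=1$ and $\langle g,X'(0)\rangle>0$;
  \item $\|X(it)\|_\infty\leq e^{-\sigma t^2}$ for $|t|\leq T$;
  \item $\|X(z)\|_\op<e^{-r}$ on the bottom, right, and top sides.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Fix $r<r'<\Gamma/2$ and take $X$ from Lemma~\ref{lem:boundary} for $r'$. We
first build a kernel that has small operator norm and is close to $1$ at
types near $p$. We then correct it by two polynomials in the type.

\emph{A contour integral.} Let $\chi(z)=\sum p(u,v)\log|X(z)(u,v)|$, summed
over the support of $p$. We have $\chi(it)\leq0$, and by (1) the derivative of
$\chi$ in the real direction is positive near $0$. On the rest of the left
side, (2) bounds all entries of $X$ away from $1$ in modulus. Thus, for all
small $\epsilon>0$, $\chi<0$ on the segment $\mathcal{L}$ from $-\epsilon-iT$
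to $-\epsilon+iT$.

Move the left side of the rectangle to $\mathcal{L}$, and let $\mathcal{C}$
consist of the other three sides, oriented counterclockwise. Choose $\epsilon$
so small that $\|X\|_\op<e^{-r'}$ on $\mathcal{C}$ and $\|X\|_\infty\leq1$ on
its two added pieces. The entries of $X$ have finitely many zeros in the
enlarged rectangle, so we may also assume that none lies on $\mathcal{L}$.
Define
\begin{equation*}
  \Phi=\re\frac{1}{2\pi i}\int_{\mathcal{C}}X(z)^{\otimes n}\,\frac{dz}{z}.
\end{equation*}
If we move the right side of $\mathcal{C}$ to $\re z=1/n$, then
$\|X\|_\infty\leq1+O(1/n)$ on the new contour. The original and the new
contour give, respectively,
\begin{equation} \label{eq:Phi}
  \|\Phi\|_\op=O(e^{-r'n}),\qquad \|\Phi\|_\infty=O(\log n).
\end{equation}
By the residue theorem, the value of $\Phi$ at a pair of joint type $Q$ is
$1+\re e_n(Q)$, where, with continuous branches of the logarithms,
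\begin{equation*}
  e_n(Q)=\frac{1}{2\pi i}\int_{\mathcal{L}}
  \exp\Big(n\sum_{u,v}Q(u,v)\log X(z)(u,v)\Big)\frac{dz}{z}.
\end{equation*}
Let $N=|\mathcal{U}||\mathcal{V}|$. The formula
$\Phi(Q)=1+\frac12\big(e_n(Q)+\overline{e_n(\bar Q)}\big)$ extends $\Phi$ to an
entire function of $Q\in\mathbb{C}^N$ that is real for real $Q$. Since
$\chi<0$ on $\mathcal{L}$, there are $\alpha>0$ and $0<\omega<1$ such that, for
all large $n$,
\begin{equation} \label{eq:polydisc}
  |\Phi(Q)-1|\leq e^{-\alpha n}\quad\text{whenever }
  Q\in\mathbb{C}^N,\ \max|Q-p|\leq\omega.
\end{equation}
We have $I(U;V)>0$, since otherwise $g=1$ and $\Gamma=0$. Decreasing $\omega$,
we may assume that every distribution in this polydisc has mutual information
at least $I(U;V)/2$.

\emph{Two polynomials.} Put $J=\lceil16/\omega^2\rceil$ and
$d=\lfloor\tau n\rfloor$, where $\tau>0$ is so small that
\begin{equation} \label{eq:tau}
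  (2N/\omega)^{2\tau}<e^{\alpha},\qquad (1+4N)^{J\tau}<e^{r'-r}.
\end{equation}
Write $x=Q-p$ and $y=|x|^2/2$, where $|x|$ is the Euclidean norm. For a type
$Q$ we have $0\leq y\leq1$. Let $s_1$ be the Taylor polynomial of $1/\Phi$ at
$p$, with the terms of total degree less than $2d$, and let
\begin{equation*}
  s_2=\sum_{j<d}\binom{Jd}{j}y^j(1-y)^{Jd-j},\qquad \tilde h=\Phi s_1s_2.
\end{equation*}
All estimates below are for large $n$.

Let $\|s\|_\mul$ be the norm of the map $f\mapsto sf$ with respect to
$\|\cdot\|_\op$. It is submultiplicative and at least $\|s\|_\infty$. Each
$Q(u,v)$ is an average of indicators of product sets, so
$\|Q(u,v)\|_\mul\leq1$. Hence $\|x(u,v)\|_\mul\leq2$ and $\|y\|_\mul\leq2N$. By
(\ref{eq:polydisc}) and Cauchy's estimates, each Taylor coefficient of degree
$j$ of $1/\Phi-1$ has modulus at most $2e^{-\alpha n}\omega^{-j}$. Therefore
\begin{equation*}
  \|s_1\|_\mul\leq1+2e^{-\alpha n}(2N/\omega)^{2d}\leq2,\qquad
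  \|s_2\|_\mul\leq(1+4N)^{Jd}.
\end{equation*}
With (\ref{eq:Phi}) and (\ref{eq:tau}), this gives
$\|\tilde h\|_\op=o(e^{-rn})$.

\emph{The values of $\tilde h$.} Suppose $|x|\leq\omega/2$. Cauchy's estimates
on the complex line through $p$ and $Q$ give
$|s_1-1/\Phi|\leq4e^{-\alpha n}(|x|/\omega)^{2d}$. Hence
\begin{equation*}
  |\Phi s_1-1|\leq8e^{-\alpha n}(2/\omega^2)^dy^d\leq y^d.
\end{equation*}
The quantity $1-s_2$ is the probability of at least $d$ successes in $Jd$
independent trials with success probability $y$. It therefore lies between
$y^d$ and $2^{Jd}y^d$. It follows that
\begin{equation} \label{eq:near}
  0\leq\tilde h\leq(1+y^d)(1-y^d)\leq1,\qquad 1-\tilde h\leq2(2^Jy)^d.
\end{equation}
If instead $|x|>\omega/2$, the expected number of successes is at least $2d$,
so $s_2\leq e^{-d/4}$ by the Chernoff bound. In this case
\begin{equation} \label{eq:far}
  |\tilde h|=O(e^{-d/4}\log n).
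\end{equation}

Choose $\delta>0$ with $\sqrt N\delta\leq\omega/2$ and
$(2^JN\delta^2)^\tau<e^{-r}$. Let $h_n$ equal $1$ on $T_\delta^{(n)}$ and
$\tilde h$ elsewhere. By (\ref{eq:near}), $\|h_n-\tilde h\|_\infty=o(e^{-rn})$,
so $\|h_n\|_\op\leq e^{-rn}$. The required range of $h_n$ follows from
(\ref{eq:near}) and (\ref{eq:far}). Finally, fix either sequence and draw the
other from its product distribution. By the method of types and the choice of
$\omega$, the probability that $|x|\leq\omega/2$ is at most
$(n+1)^Ne^{-nI(U;V)/2}$. Together with (\ref{eq:far}), this shows that
$\nu(h_n)$ is exponentially small.
\end{proof}

\section{The Binary Source} \label{sec:binary}

In this section we prove Theorem~\ref{thm:binary}. Write $w=uv$, so that
$g=1+\rho w$. The kernel $a+bw$ has singular values $|a|$ and $|b|$. The
function $\gamma$ is convex, being the limit of
$(2/\theta)(\|1+\rho w\|_{[\theta]}-1)$. By Theorem~\ref{thm:bounds} and
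Equation (\ref{eq:geo}), $2I(U;V)\leq\gamma(\rho)\leq2\log(1+\rho)$ on $[0,1]$.
So $\gamma$ is continuous on $[0,1]$, with $\gamma(0)=0$ and
$\gamma(1)=2\log2$.

We evaluate $\gamma$ by exhibiting matching primal and dual families. Let
$\sn$, $\cn$, $\dn$, and $\zn$ be Jacobi's elliptic and zeta functions with
modulus $\kappa$. Recall that $\zn$ is odd and $2K$-periodic, with
$\zn'(0)=1-E/K$. Put $x=-iK'z$ and $y=x+iK'$. Thus $x$ is real on the left edge
of the strip and $y$ is real on the right edge. The standard shift formulas
\cite{ByrdFriedman} are
\begin{gather*}
  \kappa\sn x=\frac{1}{\sn y},\qquad \kappa\cn x=\frac{i\dn y}{\sn y},\qquad
  \dn x=\frac{i\cn y}{\sn y},\\
  \zn x=\zn y+\frac{\cn y\dn y}{\sn y}+\frac{i\pi}{2K}.
\end{gather*}
Define the following functions of $z$:
\begin{gather*}
  \xi=\frac{i\kappa\sn x}{1+\dn x}=\cn y+i\sn y,\\
  A=\frac{2K}{\pi}\Big(\kappa\cn x-\frac{\dn x\zn x}{\kappa\sn x}\Big),\qquad
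  B=\frac{2K}{\pi}\Big(\dn y-\frac{\cn y\zn y}{\sn y}\Big).
\end{gather*}
The shift formulas give
\begin{equation} \label{eq:AB}
  A=\cn y+iB\sn y=\frac{1+B}{2}\,\xi+\frac{1-B}{2\xi},\qquad
  B=\dn x-i\kappa A\sn x.
\end{equation}
The definition of $A$ is holomorphic for $|\re z|<1$ and that of $B$ for
$0<\re z<2$. So by (\ref{eq:AB}) and the two expressions for $\xi$, all three
functions are holomorphic near the closed strip. They are periodic in $\im z$
and real on $[0,1]$. On the left edge $\xi$ is imaginary with $|\xi|<1$, on
the right edge $|\xi|=1$, and in the open strip $0<|\xi|<1$.

The function $A$ is real on the left edge, and $\re A=\cn y\in[-1,1]$ on the
right edge. Reflecting in the left edge and applying the maximum principle
shows that $A\in[-1,1]$ on the left edge. Likewise $B$ is real on the right
edge and $\re B=\dn x$ on the left edge, so $B\in[-1,1]$ on the right edge.

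Let $\log c$ be holomorphic, with bounded real part equal to
$-\frac12\log(1+|\xi|^2)$ on the left edge and to $0$ on the right edge, and
with $\log c(0)=0$. The boundary data are real analytic and even in $\im z$. So
$\log c$ extends across both edges and is real on $[0,1]$, and $c(1)=1$. Set
\begin{equation*}
  a=\frac{1+B}{2},\qquad b=A-a\xi=\frac{1-B}{2\xi},\qquad
  X=c(1+\xi w),\qquad G=\frac{a+bw}{c}.
\end{equation*}
Then $GX=1+Aw$. On the left edge $|X|=1$, so $|G|=1+Aw$ and $\|G\|_1=1$. On
the right edge $\|X\|_\op=1$ and $\|G\|_\tr=|a|+|b|=1$. Thus $G$ is a primal
family and $X$ is a dual family. Since $A(0)=\rho_-$, they satisfy
\begin{equation} \label{eq:match}
  \langle G(z),X(z)\rangle=1,\qquad X(0)=1,\qquad G(0)=1+\rho_0w
\end{equation}
with $\rho_0=\rho_-$.

A second pair is obtained by exchanging the two edges. Its values at $w=1$ and
$w=-1$ are
\begin{equation*}
  \tilde X(z)=2^zc\cdot(1,\xi),\qquad \tilde G(z)=2^{1-z}c^{-1}\cdot(a,b),
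\end{equation*}
where $a,b,c,\xi$ are evaluated at $1-z$. A kernel with values $(f_+,f_-)$ has
singular values $|f_+\pm f_-|/2$, so the same four boundary identities show
that $\tilde G$ is primal and $\tilde X$ is dual. Since $\xi(1)=1$ and
$B(1)=\rho_+$, this pair satisfies (\ref{eq:match}) with $\rho_0=\rho_+$.

In both cases the dual family has no zero entries in the open strip. Write it
as $e^{\mu(z)+\lambda(z)w}$, with $\mu$ and $\lambda$ real on $[0,1)$. Direct
differentiation gives $\lambda'(0)=\kappa K'/2$ for the first pair and
$\lambda'(0)=K'/2$ for the second. By Lemma~\ref{lem:test}(1) in
Appendix~\ref{app:interp},
\begin{equation} \label{eq:support}
  \gamma(\rho)\geq2\big(\mu'(0)+\rho\lambda'(0)\big)\quad\text{for all }\rho.
\end{equation}
Differentiating the first identity in (\ref{eq:match}) at $0$ and applying
Lemma~\ref{lem:test}(2) shows that equality holds at $\rho_0$. So $\gamma$ has
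a supporting line of slope $\kappa K'$ at $\rho_-$ and one of slope $K'$ at
$\rho_+$. These slopes vary continuously, so they are the derivatives of
$\gamma$. Since
\begin{equation*}
  \frac{d\rho_-}{d\kappa}=\frac{2(K-E)}{\pi\kappa^2},\qquad
  \frac{d\rho_+}{d\kappa}=-\frac{2(K-E)}{\pi\kappa},
\end{equation*}
we get
\begin{equation*}
  \frac{d}{d\kappa}\gamma(\rho_\pm)=\mp\frac{2K'(K-E)}{\pi\kappa}
  =\pm\frac{d\beta}{d\kappa}.
\end{equation*}
The last equality uses
$\frac{d}{d\kappa}(\kappa'^2KK')=(EK'-E'K-KK')/\kappa$, where $E'=E(\kappa')$,
and Legendre's relation $EK'+E'K-KK'=\pi/2$. As $\kappa\to0$ we have
$\rho_-\to0$, $\rho_+\to1$, and $\beta\to\log2$. As $\kappa\to1$ we have
$\rho_\pm\to2/\pi$ and $\beta\to0$. This proves (\ref{eq:binary}).

It remains to prove the statement about distortion. Put $\rho=1-2D$,
$s=\sum_iu_iv_i$, and $\mathcal{B}=\{s\geq\rho n\}$. If $R>\gamma(\rho)$, apply
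the direct part of Theorem~\ref{thm:main} to $\mathcal{B}$ and a source with
correlation slightly larger than $\rho$. For the converse, it suffices to find
an $r$-barrier for $\mathcal{B}$ whenever $0<r<\gamma(\rho)/2$. Decreasing
$\rho$ slightly if necessary, we may assume $\rho\neq2/\pi$.

Following \cite[Section 3]{Salmon}, let $\Omega$ be the largest subharmonic
function on $\mathbb{C}$ that lies below the continuous function
\begin{equation*}
  \psi(\lambda)=\min\big\{\log\|e^{\lambda w}\|_\infty,\
  r+\log\|e^{\lambda w}\|_\op\big\}.
\end{equation*}
It exists because $\log|\cosh\lambda|\leq\psi(\lambda)$. For
$\lambda=\sigma+it$,
\begin{equation*}
  \|e^{\lambda w}\|_\infty=e^{|\sigma|},\qquad
  \|e^{\lambda w}\|_\op^2=\sinh^2\sigma+\max\{\cos^2t,\sin^2t\}.
\end{equation*}
So for fixed $\sigma$, $\psi$ is a nonincreasing function of the distance from
$t$ to $\frac\pi2\mathbb{Z}$, and $\Omega$ has period $i\pi/2$. Fix
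$0<t<\pi/2$ and write $\lambda^*=\bar\lambda+it$. In the strip
$t/2-\pi/4<\im\lambda<t/2$ we have $\psi(\lambda^*)\leq\psi(\lambda)$, and on
its edges $\Omega(\lambda^*)=\Omega(\lambda)$. Replacing $\Omega$ in this strip
by $\max\{\Omega(\lambda),\Omega(\lambda^*)\}$ therefore gives a subharmonic
function below $\psi$ \cite[Theorem 2.4.5]{Ransford}. By maximality and
periodicity,
\begin{equation} \label{eq:reflect}
  \Omega(\sigma+it)\leq\Omega(\sigma)\quad\text{for all real }\sigma,t.
\end{equation}

Take the dual family above with $\rho_0=\rho$. The function
$\Omega(\lambda(z))+\re\mu(z)-r\re z$ is subharmonic in $0<\re z<1$. Since
$\Omega\leq\psi$, it is bounded above and has upper limit at most $0$ on both
edges. Hence it is nonpositive. Equality in (\ref{eq:support}) gives
$r-\mu'(0)<\rho\lambda'(0)$. Taking $z$ small and positive, we find $\sigma>0$
with $\Omega(\sigma)<\rho\sigma$.

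Let $f$ be a kernel on pairs of $n$-sequences that depends only on $s$, with
$\|f\|_1+e^{-rn}\|f\|_\tr=1$. The subharmonic function
$\frac1n\log|\langle f,e^{\lambda s}\rangle|$ lies below $\psi$, hence below
$\Omega$. Fourier inversion on the line $\re\lambda=\sigma$ and
(\ref{eq:reflect}) give
$\|f\mathbf{1}\{s=j\}\|_1\leq e^{n\Omega(\sigma)-\sigma j}$ for every $j$. Thus
$\|f\mathbf{1}_\mathcal{B}\|_1\leq\eta/2$, where
$\eta=2(n+1)e^{-n(\rho\sigma-\Omega(\sigma))}$. For large $n$ we have
$\eta\leq1$, and rearranging gives the homogeneous inequality
\begin{equation*}
  |\langle f,\mathbf{1}_\mathcal{B}\rangle|\leq
  \eta\|f\mathbf{1}_{\mathcal{B}^c}\|_1+e^{-rn}\|f\|_\tr.
\end{equation*}
This extends to all kernels $f$. Indeed, averaging $f$ over the isometries of
the cube, applied to both sequences, makes it a function of $s$, preserves the
left side, and does not increase the right side. By the Hahn--Banach theorem,
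$\mathbf{1}_\mathcal{B}=h_n+h_n'$ for real kernels with
$\|h_n\|_\op\leq e^{-rn}$, $\|h_n'\|_\infty\leq\eta$, and $h_n'=0$ on
$\mathcal{B}$. So $h_n=1$ on $\mathcal{B}$ and $|h_n|\leq\eta$ elsewhere. By
Hoeffding's inequality, $\nu(h_n)\leq\eta^2+e^{-n\rho^2/2}$. Hence $h_n$ is an
$r$-barrier, and Theorem~\ref{thm:binary} is proved.

\appendix
\section{Complex Interpolation} \label{app:interp}

We use three standard facts \cite[Theorem 4.1.2 and Corollary 4.5.2]{BL}.
First, if a linear map $\Lambda$ into a normed space satisfies
$\|\Lambda f\|\leq a_0\|f\|_1$ and $\|\Lambda f\|\leq a_1\|f\|_\tr$, then
\begin{equation} \label{eq:interp}
  \|\Lambda f\|\leq a_0^{1-\theta}a_1^\theta\|f\|_{[\theta]}.
\end{equation}
Second,
\begin{equation} \label{eq:geo}
  \|f\|_{[\theta]}\leq\|f\|_1^{1-\theta}\|f\|_\tr^\theta.
\end{equation}
Third, by Calder\'on's duality theorem in finite dimensions,
\begin{equation} \label{eq:duality}
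  \|f\|_{[\theta]}=\sup\big\{|\langle f,X(\theta)\rangle|:
  X\text{ a dual family}\big\}.
\end{equation}

Let $g\geq0$ with $\|g\|_1=1$. Taking $X=1$ shows $\|g\|_{[\theta]}\geq1$.
Vertical translates of a dual family are dual families, so
$|\langle g,X(z)\rangle|$ is at most $1$ on $\re z=0$ and at most
$\|g\|_{[\theta]}$ on $\re z=\theta$. The three lines theorem and
(\ref{eq:duality}) give
$\|g\|_{[\theta']}\leq\|g\|_{[\theta]}^{\theta'/\theta}$ for $\theta'<\theta$.
Thus the limit in (\ref{eq:gamma}) exists and is an infimum.

\begin{lem} \label{lem:test}
Let $X$ be a dual family and $G$ a primal family, both differentiable at $0$.
\begin{enumerate}
  \item If $X(0)=1$ on the support of $g$, then
  $\Gamma\geq2\re\langle g,X'(0)\rangle$.
  \item If $G(0)=g$, and $G'(0)$ is real and vanishes off the support of $g$,
  then $\Gamma\leq-2\langle G'(0),1\rangle$.
\end{enumerate}
\end{lem}

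\begin{proof}
Part (1) follows from (\ref{eq:duality}). For (2), choose $a>0$ so that
$f=ag-G'(0)$ is nonnegative. Then
$g=(1-a\theta)G(\theta)+\theta f+o(\theta)$, and (\ref{eq:geo}) gives
\begin{equation*}
  \|g\|_{[\theta]}\leq1-a\theta+\theta\|f\|_1+o(\theta)
  =1-\theta\langle G'(0),1\rangle+o(\theta).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
We take all powers of zero to be zero. The kernel $g$ represents a conditional
expectation, so $\|g^{1+it}\|_\op\leq\|g\|_\op=1$. Hence $X(z)=g^z$ is a dual
family, and Lemma~\ref{lem:test}(1) gives $\Gamma\geq2I(U;V)$.

If $U$ and $V$ are independent given $W$, put
\begin{equation*}
  G(z)(u,v)=\sum_wp(w)\Big(\frac{p(u|w)\,p(v|w)}{p(u)\,p(v)}\Big)^{1-z/2}.
\end{equation*}
For each $w$, the power has $L^1$ norm one on the left edge. On the right edge
it is a product of two functions of $L^2$ norm one, so it has trace norm one.
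Thus $G$ is a primal family with $G(0)=g$. Lemma~\ref{lem:test}(2) gives
\begin{equation*}
  \Gamma\leq I(U;W)+I(V;W)=I(U;V)+I(U,V;W).
\end{equation*}
If $U$ is a function of $V$, take $W=U$.
\end{proof}

\section{A Dual Family at the Boundary} \label{app:boundary}

We prove Lemma~\ref{lem:boundary}. We take a limit of nearly optimal dual
families, as in the proof of Julia's lemma, and then make the limit analytic
across the left edge.

Fix $r<r_2<r_1<\Gamma/2$. By (\ref{eq:duality}), for each $\theta$ there is a
dual family $X_\theta$ for which $\langle g,X_\theta(\theta)\rangle$ is real
and at least $e^{r_1\theta}$. Choose $b>r_1+1$ such that
$\|\cdot\|_\infty\leq e^{b-1}\|\cdot\|_\op$, and put
$F_\theta(z)=e^{-bz}X_\theta(z)$. By the three lines theorem,
\begin{equation} \label{eq:F}
  \|F_\theta(z)\|_\infty\leq e^{-\re z},\qquad
  \|F_\theta(z)\|_\op\leq e^{-b\re z}.
\end{equation}
We also have
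\begin{equation*}
  \sum_{u,v}p(u,v)\big(1-\re F_\theta(\theta)(u,v)\big)\leq(b-r_1)\theta.
\end{equation*}
So we can pass to a sequence $\theta\to0$ along which $F_\theta$ converges
locally uniformly in the open strip to some $F$, and along which, for $(u,v)$
in the support of $p$,
\begin{equation*}
  \frac{1-\re F_\theta(\theta)(u,v)}{\theta}\to c(u,v)\in[1,\infty).
\end{equation*}
The limit $F$ satisfies (\ref{eq:F}), and $\sum p(u,v)c(u,v)\leq b-r_1$.

The map $\zeta(z)=\frac2\pi\tan\frac{\pi z}{2}$ takes the open strip
conformally onto the right half-plane, with $\zeta(0)=0$ and $\zeta'(0)=1$. Fix
$(u,v)$, and let $f_\theta$ and $f$ be the corresponding entries of $F_\theta$
and $F$, viewed as functions of $\zeta$. With $\zeta_0=\zeta(\theta)$, the
Schwarz--Pick inequality reads
\begin{equation*}
  \frac{(1-|f_\theta(\zeta)|^2)(1-|f_\theta(\zeta_0)|^2)}
  {|1-\overline{f_\theta(\zeta_0)}f_\theta(\zeta)|^2}
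  \geq\frac{4\zeta_0\re\zeta}{|\zeta+\zeta_0|^2}.
\end{equation*}
On the support of $p$ we have $f_\theta(\zeta_0)\to1$ and
$1-|f_\theta(\zeta_0)|^2\leq(2c(u,v)+o(1))\theta$. Dividing by $\theta$ and
passing to the limit gives
\begin{equation*}
  \re\frac{1+f}{1-f}=\frac{1-|f|^2}{|1-f|^2}\geq m\re\frac1\zeta,
\end{equation*}
where $m=2/c(u,v)$. Off the support the same inequality holds with $m=0$. In
either case $(1+f)/(1-f)=m/\zeta+q(\zeta)$, where $q$ is holomorphic in the
right half-plane and $\re q\geq0$.

For $\epsilon>0$, define $f^\epsilon$ by
\begin{equation*}
  \frac{1+f^\epsilon}{1-f^\epsilon}=\frac{m+\epsilon}{\zeta}+q(\zeta+\epsilon).
\end{equation*}
The right side has nonnegative real part on the closed half-plane, apart from
its simple pole at $0$. So $f^\epsilon$ is holomorphic near the closed
half-plane and has modulus at most $1$ on it. Moreover, $f^\epsilon(0)=1$ and
$(f^\epsilon)'(0)=-2/(m+\epsilon)$, which is at least $-c(u,v)$ on the support.
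As $\epsilon\to0$, $f^\epsilon\to f$ locally uniformly in the open half-plane.
Let $F^\epsilon(z)$ be the kernel with entries $f^\epsilon(\zeta(z))$.

Choose $0<s<1$ and $\sigma>0$ with $sr_2-\sigma>r$, and then $T$ with
$b+\sigma-\sigma T^2<-r$. Set
\begin{equation*}
  X(z)=e^{(b-r_2)sz+\sigma z^2}F^\epsilon(sz).
\end{equation*}
This function is holomorphic near the rectangle. We have $X(0)=1$ and
$\langle g,X'(0)\rangle\geq s(r_1-r_2)>0$, which is (1). Property (2) follows
from $\|F^\epsilon\|_\infty\leq1$. On the top and bottom sides,
$\|X\|_\op\leq e^{b+\sigma-\sigma T^2}<e^{-r}$. On the right side, $sz$ ranges
over a compact subset of the open strip, so (\ref{eq:F}) gives
$\|X\|_\op\leq e^{\sigma-sr_2}+o(1)$ as $\epsilon\to0$. Taking $\epsilon$ small
enough gives (3). \qed

\end{document}
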